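\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ce}{\mathsf E}
\newcommand{\op}{{\rm op}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Joint Large Deviations of the Smallest Eigenvalues of Overlapping Wishart-Laguerre Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reduced density matrices of a random multipartite pure state are fixed-trace Wishart matrices built from the same Gaussian variables. We study the probability that all their smallest eigenvalues are atypically large, for $\beta=1,2$ and a fixed number of parties of diverging dimensions. The subsystems omit a common party, and the dimension of each is an asymptotically fixed fraction $c_i\in(0,1)$ of that of its complement. We prove that the Coulomb gas rate functions add up exactly in two regimes. The first allows any $c_i$, with thresholds up to a fixed small distance inside the spectrum. The second requires small $c_i$ and reaches thresholds exponentially close, in $1/c_i$, to the maximally mixed value. We also show that additivity can fail outside these regimes.
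\end{abstract}
\maketitle

Ever since Dyson identified the eigenvalues of an invariant random matrix with charges on a line \cite{Dyson}, the probability of a rare spectral event has been computed as an electrostatic energy. This picture rests on integrating out the eigenvectors. It is lost when the same random numbers are arranged into a matrix in two different ways and one asks about both spectra at once.

In physics this is the usual situation for entanglement. Every bipartition of a pure state has its own reduced density matrix, and the state is maximally entangled across the cut when the smallest eigenvalue takes its largest possible value. In mathematics the same question appears for tensor integrals whose action involves several flattenings. In statistics, the higher-order analogues of principal components are computed from the covariance matrices of several unfoldings of one array.

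Our aim is to determine the joint large deviations of the smallest eigenvalues of such matrices. We know of no usable joint eigenvalue density for them, and the event in question is not convex. We will replace the Coulomb gas by a stochastic control problem, whose solution can be assembled from the solutions for the separate cuts.

Consider tensors $X\in\mathbb F^{d_0}\otimes\cdots\otimes\mathbb F^{d_q}$, with $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), and fix distinct subsets $S_1,\dots,S_r$ of $\{1,\dots,q\}$. Party $0$ belongs to none of them. Put $D=\prod_sd_s$, $N_i=\prod_{s\in S_i}d_s$, $M_i=D/N_i$ and $K=\beta D/2$. Throughout,
\be\label{regime}
\min_s d_s\to\infty,\qquad N_i/M_i\to c_i\in(0,1).
\ee
The basic example is that of the three pairs among three parties of dimension $d$, with $d_0\sim d/c$.

The $i$th flattening $X_i$ is $X$ written as an $M_i\times N_i$ matrix and divided by $\sqrt{M_i}$. We set $W_i=X_i^\dagger X_i$ and write $\tr$ for the normalised trace. Then $|X|^2=\tr W_i$ does not depend on $i$. Under the Gaussian law $\Pp\propto e^{-K|X|^2}dX$ each $W_i$ is a Wishart matrix, and $W_i/|X|^2$ is $N_i$ times the reduced density matrix on $S_i$ of a uniformly random pure state. Let $\lambda_i\in[0,1]$ be the smallest eigenvalue of $W_i/|X|^2$.

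For one cut, the spectral measure of $W$ satisfies a large deviation principle at speed $K$ with rate \cite{HP}
\be
I_c(\nu)=\int[x-(1-c)\ln x]\,d\nu-c\iint\ln|x-y|\,d\nu\,d\nu-\text{const}.
\ee
It vanishes only at the Mar\v cenko-Pastur (MP) law, whose edges are $(1\pm\sqrt c)^2$. Katzav and P\'erez Castillo \cite{KPC} minimised it in the presence of a wall, following Dean and Majumdar \cite{DM}, and found the right rate function $\Phi^{(\min)}_+$ explicitly. Its fixed-trace version is, for $0\le\zeta<1$,
\be\label{J}
\begin{split}
J_c(\zeta)&=\min\Big\{I_c(\nu):\ \nu([\zeta,\infty))=1,\ \int x\,d\nu=1\Big\}\\
&=\sup_{z\ge1}\Big\{2c\,\Phi^{(\min)}_+\Big(\frac{z\zeta-(1-\sqrt c)^2}{c}\Big)+\ln z+1-z\Big\},
\end{split}
\ee
where $\Phi_+^{(\min)}=0$ on the negative axis. The second line follows by introducing a Lagrange multiplier for the mean and rescaling.

The large deviations of entanglement across one cut were worked out in \cite{bipartite}. For several cuts much less is known. Facchi et al.\ \cite{multi} computed the first cumulants of the average purity. The typical joint behaviour of the marginals is described by free probability \cite{DLN}. Tensor models with several flattenings have been analysed through their Feynman expansion, which is dominated by trees of planar maps \cite{BDR}, and the expansions of matrix models are known to be valid for small or convex polynomial interactions \cite{GMS}. A wall below the spectrum is neither small nor convex in $X$. To our knowledge the joint rate has not been determined even for two overlapping subsystems. We prove the following.

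\head{Theorem 1.} \emph{Assume \eqref{regime} and let $\zeta_i\in[0,1)$. There are $\epsilon=\epsilon(c_1,\dots,c_r)>0$ and an absolute constant $\epsilon_0>0$ such that}
\be\label{main}
\lim-\frac1K\ln\Pp(\lambda_i\ge\zeta_i\text{ for all }i)=\sum_{i=1}^rJ_{c_i}(\zeta_i)
\ee
\emph{under either of the conditions}
\[
{\rm(i)}\quad\zeta_i<(1-\sqrt{c_i})^2+\epsilon\ \text{ for all }i,\qquad
{\rm(ii)}\quad\sum_i\sqrt{c_i\ln\frac2{1-\zeta_i}}<\epsilon_0 .
\]

Since $|X|$ is independent of $X/|X|$, the rate for the unnormalised event $\{W_i\ge\zeta_i\text{ for all }i\}$ is, under the same conditions, $\min_{z\ge1}\{z-1-\ln z+\sum_iJ_{c_i}(\zeta_i/z)\}$. The gases thus interact only through their common trace.

Theorem 1 comes from a statement about convex spectral observables. Call $\phi:\mathbb R\to\mathbb R$ a \emph{tilt} for $c$ if it is smooth and convex, $\phi''$ has compact support, $a:=\phi'(\infty)\ge0$, and the minimiser $\nu$ of $I_c(\nu)+\int\phi\,d\nu$ has mean one. The last requirement only fixes the linear part of $\phi$. Write $H=I_c(\nu)$.

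\head{Theorem 2.} \emph{Assume \eqref{regime}. Let $\phi_i$ be tilts for $c_i$ and put $F(X)=\sum_i\tr\phi_i(W_i)$. Suppose that either}

(i) \emph{all $c_i$ lie in a compact set $\mathcal C\subset(0,1)$, all $a_i\le a_*$, and all $H_i\le\epsilon_1(\mathcal C,a_*,r)$, or}

(ii) \emph{$\sum_i\big[H_i+\sqrt{c_i\ln(2+a_i/\sqrt{c_i})}\big]\le\epsilon_2$,}

\noindent\emph{where $\epsilon_1>0$ and the absolute constant $\epsilon_2>0$ are small enough. Then}
\be\label{laplace}
\lim-\frac1K\ln\E\,e^{-KF}=\sum_i\Big(H_i+\int\phi_i\,d\nu_i\Big).
\ee
\emph{Under the law proportional to $e^{-KF}\Pp$, the expected Wasserstein-1 distance between the spectral measure of $W_i$ and $\nu_i$ tends to zero. The entropy of this law relative to $\Pp$ is $K(\sum_iH_i+o(1))$.}

\medskip
The convexity here is in $W_i$. The function $F$ may be arbitrarily far from convex in $X$, because $\phi_i'$ may be arbitrarily negative. We first show that convexity is recovered in the space of controls. Next we show that nonlinear functions of one flattening look Gaussian in the others. These two facts allow us to glue the single-cut solutions, and finally we harden the walls.

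Several ingredients are borrowed. Stochastic control was applied to matrix large deviations in \cite{BCG}. The observation process below is Eldan's stochastic localisation \cite{Eldan}, and integrating a curvature bound over scales is in the spirit of \cite{BB}. The gluing equations are modelled on expectation-consistent inference and orthogonal message passing \cite{EC}, and the Gaussianity of trees has a counterpart in \cite{trees}.

For random tensors we write $\langle X,Y\rangle=\E\operatorname{Re}\tr X_i^\dagger Y_i$ and $\|X\|^2=\langle X,X\rangle$, and likewise for $N_i\times N_i$ matrices. Limits in the proof of Theorem 2 are taken along an arbitrary free ultrafilter. The conclusions do not depend on it, so they hold as ordinary limits. Bounded sequences of random tensors, modulo those with $\lim\|X\|=0$, form a real Hilbert space $\mathcal H$. Conditional expectations act on $\mathcal H$. So do the maps induced by Lipschitz functions of the singular values, since they are Lipschitz for the Hilbert-Schmidt norm.

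\medskip
We begin with the control representation. Let $b_g$, $g\ge1$, be a tensor Brownian motion whose entries have variance $g-1$, in a filtration with conditional expectations $\ce_g$. We call $g$ its clock. The tensor $G=\int db/g$ has law $\Pp$. Define
\[
R=\int_1^\infty\ce_g\,\frac{dg}{g^2},\qquad
Q(Z)=\langle Z,R^{-1}Z\rangle=\|\ce_1Z\|^2+\int_1^\infty g\,d\|\ce_gZ\|^2\ge\|Z\|^2 .
\]
In the time $t=1-1/g$, $Q(Z)$ is the least energy $\int_0^1\|u_t\|^2dt$ of an adapted control with $\int_0^1u_t\,dt=Z$. The Bou\'e-Dupuis formula \cite{BD} therefore reads
\be\label{BD}
-\frac1K\ln\E\,e^{-KF(G)}=\min_X\mathcal J(X),\qquad\mathcal J(X)=Q(X-G)+\E F(X).
\ee
There is a minimiser, F\"ollmer's, which has the tilted law and for which $KQ(X-G)$ is the relative entropy.

Consider now one cut and one tilt, and drop the index $i$. The potential $V=x-(1-c)\ln x+\phi$ is strictly convex, so the following facts are standard \cite{ST}. The support of $\nu$ is an interval $[x_-,x_+]\subset(0,\infty)$. Under the tilted law the spectral measure and the extreme eigenvalues converge to $\nu$ and $x_\pm$, and $\|W\|_\op$ has bounded moments. Under the arcsine law of $[x_-,x_+]$ the covariance of $x$ and $V'(x)$ equals $2c$.

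Since $\phi'$ increases, it contributes a nonnegative amount to this covariance. Hence $(1-c)\big(\frac{x_++x_-}{2\sqrt{x_+x_-}}-1\big)\le2c$. As $\nu$ has mean one, this gives
\be\label{kappa}
\frac{x_+}{x_-}\le\kappa:=\Big(\frac{1+\sqrt c}{1-\sqrt c}\Big)^2,\qquad[x_-,x_+]\subset[\kappa^{-1},\kappa].
\ee
Stationarity of $\nu$ under dilations gives $\int x\phi'\,d\nu=0$. In particular $0$ lies in the range of $\phi'$, and $\phi$ is bounded below.

F\"ollmer's minimiser is realised as follows. Take $X$ with the tilted law and an independent Brownian motion $\tilde b$, and use the filtration of $y_g=(g-1)X+\tilde b_g$. Put
\[
\Lambda=-\phi'(W),\qquad\xi=X\Lambda,\qquad m_g=\ce_gX,\qquad\xi_g=\ce_g\xi .
\]
The innovation $b_g=y_g-\int_1^gm_s\,ds$ is a Brownian motion. Since $m_g$ is a locally Lipschitz function of $y_g$, the process $y$ is an adapted functional of $b$, and we may write $X=X(b)$. Given $y_g$, the density of $X$ is proportional to
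\be\label{post}
\exp\{-K[\tr\phi(W)+g|X|^2-2\operatorname{Re}\tr y_g^\dagger X]\}.
\ee
Integration by parts yields $gm_g=y_g+\xi_g$. Consequently
\be\label{first}
g\,dm=db+d\xi,\qquad X=G+R\xi .
\ee

Although $\Lambda$ can be huge, its conditional expectations are not. Write $\ce_{(k)}=\ce_{2^{k+1}}$ for $k\ge0$. Call positive numbers $L_k\to\infty$ \emph{admissible} for $\Lambda$ if $\lim\|(|\ce_{(k)}\Lambda|-L_k/2)_+\|=0$ for every $k$. To such a sequence we attach the constant
\be\label{delta}
\delta^2=2\sum_{0\le k\le l}2^{-k-l}\min\{L_l^2,\ (a+L_k)(a+L_l)\}.
\ee

\head{Lemma 1.} \emph{Under either hypothesis of Theorem 2, the single-cut multipliers have admissible sequences with $\sum_i(\delta_i+H_i)\le1/5$.}

\emph{Proof.} For a fixed Hermitian $P$, the vector field $XW^{-1}P$ has divergence $\beta u\operatorname{Tr}(W^{-1}P)$, where $u=M-N+1-2/\beta$. Integrating it by parts against \eqref{post} gives
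\be\label{A}
\ce_g\Lambda=\ce_gA+o(1),\qquad A=1-(1-c)W^{-1}-\operatorname{Re}(\tilde b_g^\dagger XW^{-1}).
\ee
Here $\operatorname{Re}$ is the Hermitian part and the error is measured in expected operator norm. To justify this, replace $1/x$ by a smooth bounded function that agrees with it above $1/(2\kappa)$. This only changes terms with bounded moments on an event of vanishing probability. We keep this cutoff in $A$.

If $U$ is the isometry in the polar decomposition of $X$, then $\tilde b_g^\dagger U$ is an $N\times N$ Gaussian matrix, of norm $2\sqrt{c(g-1)}+o(1)$. With high probability, therefore,
\[
\|\ce_g\Lambda\|_\op\le\kappa-1+c+2\sqrt{c\kappa g}+o(1).
\]
Thus $L_k=B2^{k/2}$ is admissible. The constant $B$ is bounded for $c\in\mathcal C$, and we may take $B=C\sqrt c$ with an absolute $C$ when $c\le1/4$. In \eqref{delta} use the first term of the minimum for $l\le l_0$ and the second for $l>l_0$. This gives
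\[
\delta^2\le4B^2(l_0+1)+C(a+B)(a2^{-l_0}+B2^{-l_0/2}).
\]
Taking the least $l_0$ with $2^{l_0/2}\ge1+a/B$, we get $\delta^2\le CB^2\ln(2+a/B)$. This settles case (ii).

In case (i) the terms with $l>l_0$ are uniformly small for large $l_0$. It remains to show that, for fixed $g$, the bound on $\|\ce_g\Lambda\|_\op$ can be made small by taking $H$ small.

As $H\to0$, $\nu$ approaches MP weakly, uniformly in $c\in\mathcal C$. The ratio $\kappa$ in \eqref{kappa} is that of the MP edges, so the endpoints converge as well. Hence the quantile functions converge uniformly. We can therefore couple $X$ with a Gaussian $X^0$ having the same singular vectors, so that $\|X-X^0\|_\op\le\eta$ with high probability, where $\eta\to0$ with $H$. Define $y^0$ and $A^0$ from $X^0$ and the same $\tilde b_g$. They are within $C\eta$ of $y_g$ and $A$ in operator norm, with $C$ now depending on $g$ and $\mathcal C$.

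By \eqref{A} with $\phi=0$, $\E[A^0|y^0]=o(1)$. Given $y^0$, the matrix $A^0$ is a function of an independent Gaussian matrix, and it is Lipschitz where that matrix has norm at most $3$. Its quadratic form on a unit vector thus deviates from the mean by $t$ with probability at most $Ce^{-Nt^2/C}$. The spectral projection $\Pi$ of $y^{0\dagger}y^0$ on a window of length $3h$ has rank at most $ChN$. A net in its range shows that $\|\Pi A^0\Pi\|_\op\le C\sqrt h$ with high probability, for all windows of a fixed finite cover with spacing $h$.

Every unit eigenvector of $y_g^\dagger y_g$ lies within $C\eta/h$ of the range of one such $\Pi$. So the diagonal entries of $A$ in this eigenbasis are at most $C(\sqrt h+\eta/h)$ in modulus. By equivariance $\ce_g\Lambda$ is diagonal in the same basis. The choice $h=\eta^{2/3}$ finishes the proof. $\square$

\medskip
Admissibility gives an inequality of Hardy type. It applies to any random $W$ and any clock.

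\head{Lemma 2.} \emph{Let $(L_k)$ be admissible for $\Lambda=-\phi'(W)$. There is a Hermitian $\tilde\Lambda$, with spectrum in the range of $-\phi'$ and $\lim\|\tilde\Lambda-\Lambda\|=0$, such that $\E\tr\tilde\Lambda Z^\dagger Z\le\delta Q(Z)$ for every $Z$.}

\emph{Proof.} Choose $n$ so that $L_k\ge\|\phi'\|_\infty$ for $k>n$, and put $\Lambda^{(n)}=\Lambda$. For $k=n,\dots,0$, let $P_k$ be the spectral projection of $\ce_{(k)}\Lambda^{(k)}$ on $[-L_k,L_k]$, and set $\Lambda^{(k-1)}=P_k\Lambda^{(k)}P_k$. Admissibility gives, by downward induction, $\E\tr(1-P_k)\to0$ and $\|\Lambda^{(k-1)}-\Lambda\|\to0$.

Take $\tilde\Lambda=\Lambda^{(-1)}$. The range of $-\phi'$ is an interval containing $0$, so it still contains the spectrum. In particular $\tilde\Lambda+a\ge0$. Since $P_0,\dots,P_k$ are measurable at level $k$, we have $\|\ce_{(k)}\tilde\Lambda\|_\op\le L_k$ surely.

Write $Z=\sum_kZ_k$, with $Z_0=\ce_{(0)}Z$ and $Z_k=(\ce_{(k)}-\ce_{(k-1)})Z$. Then $\sum_k2^k\|Z_k\|^2\le Q(Z)$. For $k\le l$, conditioning at level $l$ bounds $|\E\tr\tilde\Lambda Z_k^\dagger Z_l|$ by $L_l\|Z_k\|\|Z_l\|$. For $k<l$, orthogonality allows us to replace $\tilde\Lambda$ by $\tilde\Lambda+a$. The Cauchy-Schwarz inequality for this positive form then gives the bound $\sqrt{(a+L_k)(a+L_l)}\,\|Z_k\|\|Z_l\|$. In the variables $2^{k/2}\|Z_k\|$, the smaller of the two bounds defines a matrix of Hilbert-Schmidt norm at most $\delta$. $\square$

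\medskip
Lemma 2 turns approximate critical points of $\mathcal J$ into global minima. Suppose, for any number of cuts, that $X=G+R\xi$ with $\|\xi-\sum_iX\Lambda_i\|\to0$, where $X\Lambda_i$ is computed in the $i$th flattening. Suppose also that the expected spectral measures of the $W_i$ are uniformly integrable, and that $\E\tr\tilde\Lambda_iZ_i^\dagger Z_i\le\delta_i'Q(Z)$ with $\tilde\Lambda_i$ as in Lemma 2. Fenchel's inequality says that, for every Hermitian $W'$,
\[
\tr\phi_i(W')\ge-\tr\tilde\Lambda_iW'-\tr\phi_i^*(-\tilde\Lambda_i).
\]
The conjugate $\phi_i^*$ is continuous on the compact range of $\phi_i'$. At $W'=W_i$ equality therefore holds up to $o(1)$ in expectation. Take for $W'$ the Gram matrix of $X+Z$, and use $Q(X+Z-G)=Q(X-G)+2\langle\xi,Z\rangle+Q(Z)$. The terms linear in $Z$ cancel up to $o(1)\|Z\|$, and we obtain, uniformly in $Z$,
\be\label{growth}
\mathcal J(X+Z)\ge\mathcal J(X)+\Big(1-\sum_i\delta_i'\Big)Q(Z)-o(1)(1+\|Z\|).
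\ee

We need three further properties of the single-cut solution. The first is stability. Let $b,b'$ be jointly Gaussian Brownian motions in one filtration with $Q(G-G')<\infty$, and put $Z=X(b)-X(b')$. Convexity of $\phi$ gives
\[
\begin{split}
\langle\xi-\xi',Z\rangle&=\tfrac12\E\tr(\Lambda-\Lambda')(W-W')+\tfrac12\E\tr(\Lambda+\Lambda')Z^\dagger Z\\
&\le\delta Q(Z)+o(1).
\end{split}
\]
The bounded moments of $\|Z\|_\op$ allowed us to replace $\Lambda,\Lambda'$ by their modifications. Since $Z=G-G'+R(\xi-\xi')$, we have $Q(Z)\le\sqrt{Q(G-G')Q(Z)}+\langle\xi-\xi',Z\rangle$. Therefore
\be\label{stab}
\lim Q(X(b)-X(b'))\le(1-\delta)^{-2}Q(G-G').
\ee

The second property is a change of time. Let $v(g)=\lim\|X-m_g\|^2$, so that $v(1)=1$. From $db=d\tilde b+(X-m)dg$ and $\xi_g=gm_g-y_g$ we find, in $\mathcal H$,
\be\label{cov}
\|dm\|^2=-dv,\qquad\langle dm,db\rangle=v\,dg,\qquad\|\xi_g\|^2=g-g^2v .
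\ee
Moreover $H=\lim Q(X-G)=\int\|\xi_g\|^2dg/g^2$, and $\|\xi_g\|$ increases. It follows that $1-H\le gv\le1$.

Apply \eqref{stab} with $b'$ obtained by resampling the increments of $b$ on $[g,g+h]$. The two values of $m_{g+h}$ are conditionally independent given time $g$, so
\[
2g[v(g)-v(g+h)]\le(1-\delta)^{-2}\,2h/g .
\]
Thus $v$ is locally Lipschitz and $-v'\le(1-\delta)^{-2}g^{-2}$. The Cauchy-Schwarz inequality in \eqref{cov} gives $-v'\ge v^2$. From now on we use $p=1/v\in[1,\infty)$ as the time variable, and write $\ce_p$ accordingly. We have shown that
\be\label{clock}
\theta\le\frac{dg}{dp}\le1,\qquad(1-H)p\le g\le p,\qquad\theta:=(1-\delta)^2(1-H)^2 .
\ee
The function $\Delta(p)=p-g(p)=\|\xi_g\|^2/(gv)$ is nondecreasing and bounded.

Define a martingale $n$ in $\mathcal H$ by $dn=p\,dm-db$, $n(1)=0$. By \eqref{cov} it is orthogonal to all increments of $b$, and by \eqref{first}
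\be\label{n}
\|n(p)\|^2=\Delta(p),\qquad X=\int\frac{db+dn}{p},\qquad\xi=\int(dn-\Delta\,dm).
\ee
The entropy becomes linear in $\Delta$:
\be\label{entropy}
H=\int\Big(\frac1g-\frac1p\Big)dg=\int\frac{d\Delta}{p}.
\ee

The third property is that the solution is algebraic. Fix nested, locally finite grids in $p$ whose mesh tends to zero and which contain the times where $g_i(p)=2^{k+1}$, for all $i$ and $k$. A \emph{word} is a product $Y_1Y_2^\dagger Y_3\cdots Y_{2m+1}$ of flattenings, regarded again as a tensor. A word in the increments of $b$ over the cells of a grid is \emph{reduced} if neighbouring letters come from different cells. Let $\mathcal W\subset\mathcal H$ be the closed real span of the reduced words.

On refining the grid, the sums over cells of $b(I)^\dagger b(I)$ and of $b(I)b(I)^\dagger$ become scalars. Hence $\mathcal W$ contains all words in Wiener integrals of $b$, as in the Wigner chaos decomposition \cite{BS}. Distinct reduced words on one grid are orthogonal in $\mathcal H$, since only noncrossing Wick pairings survive.

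\head{Lemma 3.} \emph{We have $X\in\mathcal W$. Each $n(p)$ is in the closed span of the reduced words of length at least three.}

\emph{Proof.} By \eqref{growth} it suffices to find nearly optimal controls given by polynomials. Work in the time $t=1-1/g$, and freeze the optimal control $u_t=\xi_g$ at the times $j/l$. As $u$ is a martingale, this raises the cost by $O(l^{-1/2})$. The controlled process now alternates between a shift $Y_j\to Z_j$, of cost $l|Z_j-Y_j|^2$, and the addition of independent Gaussian noise $Z_j\to Y_{j+1}$. All these matrices have bounded operator norm with high probability.

Adding the noise changes the limiting singular value distribution by a deterministic map $\Psi$, whose values have no atoms \cite{DS}. By Mirsky's inequality, $|Z-Y|$ dominates the Wasserstein-2 distance $\mathsf d$ between the singular value distributions of $Z$ and $Y$. The same inequality shows that $\Psi$ does not increase $\mathsf d$. Choosing a typical realisation of nearly at most average cost, we obtain compactly supported measures $\mu_0=\delta_0,\mu_1,\dots,\mu_{l-1}$ with
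\[
l\sum_{j=1}^{l-1}\mathsf d(\Psi\mu_{j-1},\mu_j)^2+\int\phi(s^2)\,d(\Psi\mu_{l-1})(s)\le\lim\mathcal J(X)+O(l^{-1/2}).
\]
The monotone map from an atomless, compactly supported measure on $(0,\infty)$ to $\mu_j$ can be approximated in $L^2$ by odd polynomials. Apply such polynomials successively to the singular values of the current state. This defines a polynomial control whose limiting cost is arbitrarily close to the left side. Thus $X\in\mathcal W$.

The space $\mathcal W$ is invariant under conditional expectations at grid times, so $n(p)\in\mathcal W$. Finally, $n(p)$ is orthogonal to the words of length one. $\square$

\medskip
We now turn to the interplay between different cuts, for which we use stranded graphs. A vertex of type $i$ and degree $2m$ has $2m$ cyclically ordered legs, each carrying one strand per party. Consecutive legs are joined alternately by the strands of $S_i$ and by the remaining strands. This is the index pattern of $\operatorname{Tr}(Y_1^\dagger Y_2\cdots Y_{2m})$ in the $i$th flattening. Pairing all legs produces a graph $\Gamma$. If it has $k$ components and $\ell_s$ closed strands of party $s$, its weight is
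\[
w(\Gamma)=D^{-k}\prod_{\text{vertices}}M_i^{1-m}\prod_sd_s^{\ell_s}.
\]
A bare circle counts as a component and has weight one. If two edges disconnect a connected graph, its weight is the product of the weights of the two pieces, each closed up by joining its loose ends.

\head{Lemma 4.} \emph{For every fixed graph, $w=O(1)$. If two vertices of different types are joined by four edge-disjoint paths, then $w\to0$.}

\emph{Proof.} At a vertex of degree at least four, detach two consecutive legs and join them into one edge. Call the new graph $\Gamma'$. Let $T$ be the set of parties whose strands did not join these two legs. By \eqref{regime}, $d_T=\prod_{s\in T}d_s$ and $M_i$ are both of order $\sqrt D$.

Only the $\ell_s$ with $s\in T$ change, each by at most one. If the number of components is unchanged, then $w(\Gamma)\le w(\Gamma')d_T/M_i$. If it increases, then each such $\ell_s$ increases too, and $w(\Gamma)=w(\Gamma')D/(d_TM_i)$. In both cases $w(\Gamma)\le Cw(\Gamma')$. Repeating the operation reduces $\Gamma$ to circles, which proves the first claim.

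For the second claim, orient the four paths from one vertex to the other. The remaining edges form a graph with even degrees, and we orient them along cycles. A vertex with both incoming and outgoing legs has two consecutive legs of opposite directions, and detaching these preserves the orientation. Repeating this, we are left with circles and two vertices of degree four, of types $i\ne j$, joined by four edges.

The weight of this graph is of order $\prod_sd_s^{\ell_s-2}$. Here $\ell_s=2$ if party $s$ pairs the four edges in the same way at both vertices, and $\ell_s=1$ otherwise. If every $\ell_s$ were $2$, the cuts $\{S_i,S_i^c\}$ and $\{S_j,S_j^c\}$ would coincide. This is excluded, so $w\le C/\min_sd_s$. $\square$

\medskip
Let $b_0$ be a tensor Brownian motion in the time $p$, with a clock to be chosen below. On each grid we define \emph{trees} recursively. The trees of type $0$, or leaves, are the increments of $b_0$ over cells. The \emph{time} of a tree is the latest cell among its leaves. A tree of type $i\ge1$ is a word of length at least three in the $i$th flattening, whose letters are trees of types other than $i$, with neighbouring letters having different times. A tree is a sum of trees on any finer grid. When we resample $b_0$, we also allow leaves from independent copies.

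\head{Lemma 5.} \emph{Distinct trees on one grid are orthogonal in $\mathcal H$. If $Y_1,\dots,Y_{2m}$ are trees of types other than $i$, then $\tr(Y_1^\dagger Y_2\cdots Y_{2m})$, computed in the $i$th flattening, has vanishing variance. Its limit is the same as for jointly Gaussian tensors with the same inner products.}

\emph{Proof.} Represent the trace by a root vertex of type $i$, and each word occurring in the trees by a further vertex. By Wick's theorem the expectation is a sum over pairings of equal leaves. Each term is a fixed constant times the weight of a connected graph. In the variance only connected graphs with two roots occur, and they carry an extra factor $1/D$. Lemma 4 therefore shows that the variance vanishes.

Fix a pairing with $\lim w>0$. All edge cuts have even size. By Lemma 4 and Menger's theorem, any two vertices of different types are separated by a cut of two edges. If there are vertices besides the root, we can thus choose a minimal nonempty set $U$ of them with exactly two boundary edges.

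All vertices of $U$ have the same type. Otherwise, separate two of them by a set $U'$ that avoids the root and has two boundary edges. Submodularity of the cut size shows that $U\cap U'$ also has two boundary edges, contradicting minimality. A parent and its child have different types, so every vertex of $U$ sends its parent edge out of $U$. Hence $|U|\le2$. Closing up $U$ gives a graph of an ordinary Gaussian matrix model, and its weight cannot vanish in the limit.

Suppose $|U|=1$. All letters of this vertex but one are then leaves paired among themselves. Replace the exceptional letter by a fresh Gaussian matrix. The closed graph is a term in the inner product of a reduced word of length at least three with that matrix. All terms are nonnegative and their sum tends to zero, a contradiction.

So $|U|=2$, and all letters of the two vertices are leaves paired within $U$. The closed graph is a term in the inner product of two reduced words, which must therefore be identical. Remove $U$, and regard the two identical subtrees as a pair of new leaves, labelled by that subtree. The remaining graph still has $\lim w>0$. Paired leaves still have equal labels, and neighbouring letters of non-root vertices still have different ones. We may thus repeat the argument, assigning independent Gaussian matrices to different labels, until only the root remains.

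We conclude that the surviving pairings match $Y_1,\dots,Y_{2m}$ in identical pairs, and pair leaves only within these pairs. By the factorisation of weights, their sum is Wick's formula with covariances $\langle Y_k,Y_l\rangle$. For a root of degree two the required cut exists whatever the types are, and the same argument gives the orthogonality. $\square$

\medskip
Let $\mathcal N_j\subset\mathcal H$ be the closed real span of the trees of type $j$. These spaces are mutually orthogonal. At a grid time $p$, the projection $\ce_p$ fixes the earlier trees. It annihilates the later ones, because $\|\ce_pY\|^2=\langle Y,Y'\rangle$, where $Y'$ is the distinct tree obtained by resampling $b_0$ after $p$.

Call an \emph{$i$-motion} a martingale $b(p)$ with values in $\bigoplus_{j\ne i}\mathcal N_j$ and $\|b(p)\|^2=g_i(p)-1$. By Lemma 5, words in the $i$th flattening extend continuously to this subspace. Substituting $b$ for the true Brownian motion then defines an isometry $Y\mapsto Y(b)$ from the single-cut space $\mathcal W_i$ into $\mathcal H$.

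The increment of $b$ over a cell is a limit of combinations of trees with times in that cell. So a reduced word of length at least three is mapped to a limit of combinations of trees of type $i$, with times in the latest cell of the word. The isometry therefore commutes with $\ce_p$. In particular, the single-cut martingale $n$, which we now denote by $\mathsf n_i$, is mapped to a martingale $\mathsf n_i(b)\in\mathcal N_i$.

We also have the following \emph{transfer principle}. Take finitely many elements $Y(b)$, for one or several $i$-motions, and combine them by linear operations and Lipschitz spectral maps in the $i$th flattening. The result has the same norm and the same deterministic limiting spectrum as for true Brownian motions with the same covariances. For polynomials this is Lemma 5. Their limiting spectra are compactly supported and all moments converge, so spectral maps can be approximated by polynomials in the norm $\|\cdot\|$. The general case follows by Lipschitz continuity.

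\head{Proof of Theorem 2.} Give $b_0$ the clock $g_0=p-\sum_i\Delta_i$. By Lemma 1 and \eqref{clock}, $g_0'\ge1-\sum_i(1-\theta_i)\ge3/5$. In particular $g_i\le p\le2g_0$.

Consider tuples of martingales $n_i\in\mathcal N_i$ with $\|n_i(p)\|^2=\Delta_i(p)$. They form a complete metric space, with squared distance $\sum_i\int\|d(n_i-n_i')\|^2/p$. This space is nonempty, since we may apply $\mathsf n_i$ to $\int\sqrt{g_i'/g_0'}\,db_0$. For any such tuple, orthogonality shows that
\be\label{cavity}
b_i=b_0+\sum_{j\ge1,\ j\ne i}n_j
\ee
is an $i$-motion. So $(n_i)\mapsto(\mathsf n_i(b_i))$ maps the space into itself.

This map is a contraction. Let $b,b'$ be the $i$-motions coming from two tuples, and put $n=\mathsf n_i(b)$ and $n'=\mathsf n_i(b')$. Transferring \eqref{stab} and using \eqref{n}, we get
\[
\int\frac{g_i}{p^2}\big(\|d(b-b')\|^2+\|d(n-n')\|^2\big)\le(1-\delta_i)^{-2}\int\frac{\|d(b-b')\|^2}{g_i}.
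\]
By \eqref{clock} this implies
\[
\int\frac{\|d(n-n')\|^2}{p}\le(\theta_i^{-1}-1)\int\frac{\|d(b-b')\|^2}{p}.
\]
The last integral is at most the squared distance between the two tuples, and $\sum_i(\theta_i^{-1}-1)\le3\sum_i(\delta_i+H_i)\le3/5$. Hence there is a fixed point $(n_i)$.

At the fixed point define
\be
X=\int\frac{db_0+\sum_{j\ge1}dn_j}{p},\qquad m=\ce_pX .
\ee
By \eqref{n} and \eqref{cavity}, this one tensor is, for every $i$, the $i$th single-cut solution evaluated at $b_i$. By transfer, the spectrum of $W_i$ converges to $\nu_i$ in the Wasserstein-1 distance, and $X\Lambda_i=\int(dn_i-\Delta_i\,dm)$. Summing over $i$,
\[
\xi:=\sum_iX\Lambda_i=\int(g_0\,dm-db_0).
\]
This says that $X=G+R\xi$ in $\mathcal H$, where $G$ and $R$ refer to $b_0$ and its clock. Choose a sequence representing $\xi$, and represent $X$ by $G+R\xi$. This is legitimate because $R$ is a limit, in operator norm, of finite combinations of the $\ce_p$.

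Next we check that the $i$th single-cut sequence $(L_k)$ is admissible for $\Lambda_i$ with respect to the clock $g_i$. Resample $b_0$ independently $l$ times after a grid time $p$. By Lemma 5, the resulting copies of $b_i$ have the covariances of Brownian motions that agree up to $p$ and are independent afterwards. The average of the $l$ copies of $\Lambda_i$ is within $O(l^{-1/2})$ of $\ce_p\Lambda_i$, both here and in the single-cut model. Transfer, followed by $l\to\infty$, gives the admissibility.

Since $g_i\le2g_0$, Lemma 2 yields \eqref{growth} with $\sum_i\delta_i'=2\sum_i\delta_i\le2/5$. So $X$ is asymptotically a global minimiser in \eqref{BD}.

It remains to compute its cost. We have $\|dm\|^2=dp/p^2$ and $\langle dm,db_0\rangle=dg_0/p$, so that $\|\ce_p\xi\|^2=g_0-g_0^2/p$. As in \eqref{entropy},
\[
\lim Q(X-G)=\int\Big(\frac1{g_0}-\frac1p\Big)dg_0=\sum_i\int\frac{d\Delta_i}{p}=\sum_iH_i .
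\]
This proves \eqref{laplace}. By \eqref{growth}, F\"ollmer's exact minimiser is within $o(1)$ of $X$. This gives the statements on the spectra and on the entropy. $\square$

\head{Proof of Theorem 1.} Let $\omega$ be smooth and convex, zero exactly on $[0,\infty)$, and affine on $(-\infty,-1]$. For each cut take
\[
\phi(x)=L\,\omega(x-\zeta)+ax .
\]
Stationarity under dilations shows that the mean of the equilibrium measure $\nu^L$ is at least one at $a=0$ and tends to zero as $a\to\infty$. By continuity we can choose $a\ge0$ so that $\phi$ is a tilt. Then $\nu^L$ minimises $I_c+L\int\omega(x-\zeta)\,d\nu$ among measures of mean one. By \eqref{kappa} and lower semicontinuity,
\be\label{soft}
I_c(\nu^L)+L\int\omega(x-\zeta)\,d\nu^L\ \uparrow\ J_c(\zeta)\qquad(L\to\infty).
\ee

The hypotheses of Theorem 2 hold uniformly in $L$. Indeed, stationarity under dilations about $\zeta$ reads $\int(x-\zeta)V'\,d\nu^L=c$. Since $x\omega'(x)\ge0$ and $\int x^{-1}d\nu^L\ge1$, it gives $a\le c\zeta/(1-\zeta)$.

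To bound $H$, contract a measure of mean one towards the point $1$ by a factor $z<1$. This does not decrease $\int\ln x$, so it raises $I_c$ by at most $c\ln(1/z)$. Applied to MP, it gives $H\le J_c(\zeta)\le c\ln\frac1{1-\zeta}$, and also shows that $J_c(\zeta)\to0$ as $\zeta$ decreases to the lower edge. Applied to a minimiser, it shows that $J_c(\zeta)$ is upper semicontinuous in $(c,\zeta)$. Conditions (i) and (ii) of Theorem 1 therefore imply those of Theorem 2, and continue to do so after a small increase of the $c_i$ and $\zeta_i$.

Let $\mathcal E$ be the event in \eqref{main}. It is independent of the event $1\le|X|^2\le1+\eta$, whose probability tends to $1/2$. On their intersection $F\le(1+\eta)\sum_ia_i$. Hence, for large dimensions,
\[
\Pp(\mathcal E)\le3\,e^{K(1+\eta)\sum_ia_i}\,\E e^{-KF}.
\]
Apply \eqref{laplace}, let $\eta\to0$, and then use \eqref{soft}. This proves the upper bound on $\Pp(\mathcal E)$.

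For the lower bound we must remove the few eigenvalues that a soft wall lets through. This is where party $0$ is used. Fix $\zeta_i'$ slightly above $\zeta_i$, and a small $\eta$. Let $X'$ be the part of $X$ in which the index of party $0$ takes its first $\lceil(1-\eta)d_0\rceil$ values. Divide the remaining values into $r$ nearly equal blocks. Each block adds a positive semidefinite matrix to every $W_i$.

Give $X'$ the tilted law of Theorem 2, for soft walls at $\zeta_i'$ and ratios $c_i/(1-\eta)$. Let $\Pi_i$ be the spectral projection of its Gram matrix $W_i'$ below $\zeta_i'-\eta$. By \eqref{soft}, we may take $L$ so large that $\Pi_i$ has rank at most $\eta^2N_i$ with high probability.

The $i$th block has about $\eta M_i/r$ rows in the $i$th flattening. It therefore supports a tensor $Z$ with $Z_i^\dagger Z_i=2\Pi_i$ and $|Z|^2\le2\eta^2$; we take $Z=0$ if the rank bound fails. Given $X'$, let this block equal $Z+\eta G$, with $G$ standard Gaussian on the block. Using $(Z+\eta G)^\dagger(Z+\eta G)\ge\frac12Z^\dagger Z-\eta^2G^\dagger G$, we have with high probability
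\[
W_i\ge(1-\eta)W_i'+\Pi_i-4\eta^2\ge\zeta_i'-C\eta,\qquad|X|^2\le1+C\eta .
\]
For small $\eta$, the law just constructed thus gives $\mathcal E$ probability tending to one. Its entropy relative to $\Pp$ is at most
\[
K\Big[\sum_iJ_{c_i/(1-\eta)}(\zeta_i')+C\eta\ln(1/\eta)+o(1)\Big].
\]
By the entropy inequality, $-\ln\Pp(\mathcal E)$ obeys the same bound. Letting $\eta\to0$ and $\zeta_i'\downarrow\zeta_i$ completes the proof. $\square$

\medskip
We finally check that some restriction in Theorem 1 is necessary. Take the three pairs among three parties of odd dimension $d$, with $d/d_0\to c\in(2/3,1)$. Let $T$ be the multiple, with $|T|=1$, of the perfect tensor
\[
\sum_{x,y\in\mathbb Z_d}|x\rangle|y\rangle|x+y\rangle|x-y\rangle .
\]
Any two of the four labels determine $(x,y)$, so all three Gram matrices of $T$ are the identity. For small $\eta$, the tensor $T+\eta G$ satisfies $\lambda_i\ge1-5\eta$ with high probability. Its relative entropy is $K(\eta^2+2\ln\frac1\eta)$. With equal thresholds $\zeta$, the joint rate is therefore at most $2\ln\frac1{1-\zeta}+C$.

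On the other hand, a measure of mean one on $[\zeta,\infty)$ has $\iint|x-y|\le2(1-\zeta)$. Jensen's inequality then gives $J_c(\zeta)\ge c\ln\frac1{1-\zeta}-C$. Since $3c>2$, formula \eqref{main} fails for $\zeta$ close to one, although it holds for $\zeta$ close to the edge.

\medskip
In conclusion, under the conditions of Theorem 1 the smallest eigenvalues of overlapping marginals of a random pure state are independent on the large deviation scale, and the joint rate is given explicitly by the rate function of \cite{KPC}. Under the conditions of Theorem 2 the same holds for convex spectral observables. Deep in the tail, neighbourhoods of perfect tensors can outweigh this prediction. We have not located the point where additivity ends, and our constants are not optimised. The square case $c=1$, where the bound on the multiplier degenerates, also remains open.

\begin{thebibliography}{99}
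\bibitem{Dyson} F. J. Dyson, J. Math. Phys. \textbf{3}, 140 (1962).
\bibitem{HP} F. Hiai and D. Petz, \emph{The Semicircle Law, Free Random Variables and Entropy} (AMS, 2000).
\bibitem{KPC} E. Katzav and I. P\'erez Castillo, \emph{Large deviations of the smallest eigenvalue of the Wishart-Laguerre ensemble}, arXiv:1005.5058.
\bibitem{DM} D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. \textbf{97}, 160201 (2006).
\bibitem{bipartite} P. Facchi, U. Marzolino, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. Lett. \textbf{101}, 050502 (2008); C. Nadal, S. N. Majumdar and M. Vergassola, Phys. Rev. Lett. \textbf{104}, 110501 (2010).
\bibitem{multi} P. Facchi, G. Florio, U. Marzolino, G. Parisi and S. Pascazio, J. Phys. A \textbf{42}, 055304 (2009).
\bibitem{DLN} S. Dartois, L. Lionni and I. Nechita, Random Matrices Theory Appl. \textbf{9}, 2050010 (2020); see also I. Nechita and S.-J. Park, arXiv:2504.01782.
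\bibitem{BDR} V. Bonzom, T. Delepouve and V. Rivasseau, Nucl. Phys. B \textbf{895}, 161 (2015); see also V. Bonzom, arXiv:1211.1657.
\bibitem{GMS} A. Guionnet and \'E. Maurel-Segala, arXiv:math/0503064.
\bibitem{BCG} P. Biane, M. Capitaine and A. Guionnet, Invent. Math. \textbf{152}, 433 (2003); Y. Dabrowski, \emph{A Laplace principle for Hermitian Brownian motion and free entropy I}, preprint (2016).
\bibitem{Eldan} R. Eldan, Geom. Funct. Anal. \textbf{23}, 532 (2013). For its combination with message passing, see A. El Alaoui, A. Montanari and M. Sellke, arXiv:2203.05093.
\bibitem{BB} R. Bauerschmidt and T. Bodineau, Commun. Pure Appl. Math. \textbf{74}, 2064 (2021).
\bibitem{EC} M. Opper and O. Winther, J. Mach. Learn. Res. \textbf{6}, 2177 (2005); J. Ma and L. Ping, IEEE Access \textbf{5}, 2020 (2017).
\bibitem{trees} M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab. \textbf{25}, 753 (2015); C. Jones and L. Pesenti, arXiv:2404.07881.
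\bibitem{BD} M. Bou\'e and P. Dupuis, Ann. Probab. \textbf{26}, 1641 (1998); J. Lehec, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{49}, 885 (2013).
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields} (Springer, 1997), Ch.~IV; G. Borot and A. Guionnet, Commun. Math. Phys. \textbf{317}, 447 (2013).
\bibitem{BS} P. Biane and R. Speicher, Probab. Theory Relat. Fields \textbf{112}, 373 (1998).
\bibitem{DS} R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. \textbf{98}, 678 and 1099 (2007). For the absence of mass at zero when $c<1$, see P. Loubaton and P. Vallet, Electron. J. Probab. \textbf{16}, 1934 (2011).
\end{thebibliography}
\end{document}
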